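# Recovery from Noisy Edit Distance Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown sequence $s\in\{0,1\}^n$ is accessed through an oracle that reports its distance to a query, up to an adversarial additive error. For Hamming distance, the Dinur–Nissim theorem says that polynomially many queries recover $s$ approximately whenever the error is $o(\sqrt n)$. For edit distance, the known recovery schemes assume exact answers, and Hu, Li, Woodruff, Zhang and Zhang left the noisy problem open. We show that, for almost all inputs, the noise threshold for edit distance is $n^{1/2\pm o(1)}$. A fixed set of polynomially many queries, using one extra character, recovers all but an $o(1)$ fraction of the inputs within $o(n)$ edits, even if every answer is off by $\sqrt n/\exp(O((\log\log n)^4))$. With error $\omega(\sqrt{n\log n})$, no polynomial number of adaptive queries suffices. Thus the embedding of a sequence by its distances to fixed queries can be made stable as well as lossless. Our queries make the oracle evaluate the ground-state energy of a random-field Ising chain, whose pair interactions reveal the order of the input.

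## 1 Introduction

We consider approximate recovery of a sequence from inexact distance measurements. An oracle holds $s\in\{0,1\}^n$. Given a query $q$, it returns any number within $\tau$ of the edit distance $d_L(s,q)$. The goal is to output a sequence within $o(n)$ edits of $s$. How large can $\tau$ be if only polynomially many queries are allowed?

For Hamming distance, a query is equivalent to a subset sum. Dinur and Nissim [DN03] showed that noise $o(\sqrt n)$ cannot prevent reconstruction, a starting point of the modern theory of data privacy. Their argument uses the fact that each answer is linear in $s$.

Edit distance is *non-decomposable*: it is a minimum over alignments rather than a sum over coordinates. Hu et al. [HLWZZ23] began the study of recovery from such distances. They recover $s$ from $n+1$ non-adaptive edit distance queries with one extra character, and more recently from $2n+2$ queries with none [HLWZZ26]. Both decoders compare answers that differ by at most one, so they give no guarantee when $\tau\ge1$. Approximate recovery under noise is listed as an open direction in [HLWZZ23].

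The question also bears on the motivation for non-adaptive recovery. A fixed query set $\mathcal Q$ defines an embedding $\Phi(s)=(d_L(s,q))_{q\in\mathcal Q}$, which is $1$-Lipschitz into $\ell_\infty$. Exact recovery says that $\Phi$ is injective. Recovery under noise says that distant sequences have distant images.

### 1.1 Our Contribution and Results

**Assumptions.** The input has length $n$. Queries have polynomial length and may use one extra character $\#$. The oracle may choose its errors knowing $s$ and all queries. We count queries and do not bound the decoding time.

**Theorem 1.1 (Stable Embedding).** *There is a constant $C$ such that the following holds for all large $n$, every integer $w\ge\log n$, and every $\tau$ with*
$$1\le \tau\le\sqrt n\cdot 2^{-C\log^4w}.$$
*There are a set $\mathcal Q$ of $n^{O(1)}$ queries over $\{0,1,\#\}$, each of length $n^{O(1)}$, and a set $\mathcal T\subseteq\{0,1\}^n$ of size at least $(1-1/w)2^n$, such that for all $s,s'\in\mathcal T$,*
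$$\max_{q\in\mathcal Q}|d_L(s,q)-d_L(s',q)|\le2\tau\quad\Longrightarrow\quad d_L(s,s')\le n/w .$$

To decode, output any member of $\mathcal T$ consistent with the answers. Taking $w=\lceil\log n\rceil$ gives the following.

**Corollary 1.2 (Non-adaptive Recovery under Noise).** *Polynomially many non-adaptive queries recover all but a $1/\log n$ fraction of the inputs within $n/\log n$ edits, under adversarial noise $\sqrt n/\exp(O((\log\log n)^4))$.*

**Optimality.** The exponent $1/2$ cannot be improved.

**Theorem 1.3 (Lower Bound).** *For every $\tau$ there is an oracle with noise $\tau$ such that any algorithm making $k$ adaptive queries, of any length and over any alphabet, recovers a uniformly random input within $n/100$ edits with probability at most $2ke^{-2\tau^2/n}+2^{-n/2}$.*

**Summary.** Table 1 compares these bounds with earlier work. Our guarantee holds for every choice of errors and for almost every input. We do not prove it for every input.

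| Oracle | Noise | Queries | Adaptive? | Extra characters | Recovery | Position |
|---|---|---|---|---|---|---|
| Hamming | $o(\sqrt n)$ | $n^{O(1)}$ | No | 0 | $o(n)$ errors | [DN03] |
| Edit | $0$ | $n+1$ | No | 1 | Exact | [HLWZZ23] |
| Edit | $0$ | $2n+2$ | No | 0 | Exact | [HLWZZ26] |
| Edit | $n^{1/2-o(1)}$ | $n^{O(1)}$ | No | 1 | $o(n)$ edits, almost all inputs | Corollary 1.2 |
| Edit | $\omega(\sqrt{n\log n})$ | $n^{O(1)}$ | Yes | Any | Impossible | Theorem 1.3 |

*Table 1: Recovery of a binary sequence of length $n$.*

### 1.2 Paper Roadmap

Section 2 gives definitions and Section 3 outlines the proof. Section 4 proves the lower bound. Section 5 constructs the queries. Section 6 recovers short substrings, and Section 7 determines which of them are near each other. Section 8 completes the proof of Theorem 1.1. Sections 9 and 10 discuss related work and open problems.

## 2 Preliminaries

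Logarithms are binary, implied constants are absolute, and $n$ is sufficiently large. We write $s[a,b]$ for a substring and $\bar s$ for the bitwise complement. The edit distance $d_L$ counts insertions, deletions and substitutions.

We use standard concentration inequalities [BLM13] and the following facts. A function $Y$ of independent variables has an orthogonal *Hoeffding decomposition* $Y=\sum_SY_S$, where $Y_S$ depends only on the variables in $S$ and has mean zero in each of them. If $Y_i$ is any function not depending on the $i$-th variable, the Efron–Stein inequality gives
$$\operatorname{Var}Y\le\sum_S|S|\,\mathbb EY_S^2\le\sum_i\mathbb E(Y-Y_i)^2.\tag{ES}$$

**Definition 2.1 (Pattern).** A *pattern* $P$ consists of nonempty binary words $W_1,\dots,W_k$ and integer gap bounds $g_1,\dots,g_{k-1}\ge1$. A *placement* is a list of positions $\alpha_1,\dots,\alpha_k$ with
$$0\le\alpha_{t+1}-\alpha_t-|W_t|<g_t.$$
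Its *span* is the interval from its first to its last character. It is an *occurrence* in $s$ if each $W_t$ appears at position $\alpha_t$. For an interval $I$, let $\nu_I(s)$ be the largest number of occurrences with pairwise disjoint spans inside $I$.

For adjacent intervals,
$$\nu_I+\nu_{I'}\le\nu_{I\cup I'}\le\nu_I+\nu_{I'}+1.\tag{1}$$

**Definition 2.2 (List Query).** Put $[P]=W_1\#^{g_1-1}W_2\cdots\#^{g_{k-1}-1}W_k$. The query for a list of patterns $P_1,\dots,P_m$ is
$$q=\#^n[P_1]\#^n\cdots[P_m]\#^n.$$
Its *deficiency* $\operatorname{def}(s,q)$ is $d_L(s,q)$ minus the number of $\#$'s in $q$.

**Lemma 2.3 (Decoupling).**

1. *After at most $\operatorname{def}(s,q)$ patterns are removed from the list, the others have occurrences with disjoint spans, in the listed order.*
2. *If the patterns have placements with disjoint spans in the listed order, with $d$ mismatched characters in total, then $\operatorname{def}(s,q)\le d$.*

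*Proof.* An alignment pays for each $\#$, each unmatched binary character of $q$, and each deleted character of $s$. In an optimal alignment, remove a pattern if one of its characters is unmatched or a deletion occurs inside it. Each unit of deficiency removes at most one pattern, and the remaining patterns are aligned to occurrences. For part 2, follow the placements and align all other characters of $s$ with $\#$'s. ∎

## 3 Our Techniques

A query that tolerates noise near $\sqrt n$ must add up measurements from almost $n$ places. The difficulty is that the optimal alignment slides to wherever those measurements score best. We therefore let it slide freely, and design queries that measure content rather than position.

**Hashing by gapped patterns.** Lemma 2.3 lets us count occurrences of a pattern. We need patterns that occur $n^{1-o(1)}$ times, so that the count fluctuates by $n^{1/2-o(1)}$. They must also read far more than $\log n$ characters, so that different windows are hashed almost independently. A contiguous word cannot do both. Patterns whose gaps follow the marks of a ruler can.

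**Short substrings.** We regard a count as a vector indexed by patterns. After centering, it is close to a sum of almost orthogonal vectors, one for each window of $s$. If $s$ and $s'$ have similar counts, most of these vectors must be shared. Hence $s'$ is mostly a rearrangement of substrings of $s$.

**Their order.** These substrings are too short for any one of them to be located above the noise. Take a pattern $G$ and its complement, and think of their occurrences as $+1$'s and $-1$'s along $s$. A query alternating between many copies of $G$ and many copies of $\bar G$ computes the best partition of $s$ into intervals that collect the two signs, with a penalty $\lambda$ per switch. This is the zero-temperature random-field Ising chain.

Two sites of the chain interact with strength $\Omega(1/\lambda)$ if they are within about $\lambda^2$ occurrences, and negligibly if they are much farther apart. There are about $\lambda^2$ such pairs per occurrence, so the total squared interaction is $n^{1-o(1)}$ at *every* scale $\lambda$. A rearrangement that separates many nearby pairs, at any scale, is therefore visible above the noise.

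## 4 The Lower Bound

*Proof of Theorem 1.3.* We use the mean-answering oracle of [FWY19]. It returns $\mu(q)=\mathbb E_s\,d_L(s,q)$ whenever this is a legal answer, and the true distance otherwise. Changing one bit of $s$ changes $d_L(s,q)$ by at most one. By McDiarmid's inequality, $\mu(q)$ is illegal with probability at most $2e^{-2\tau^2/n}$.

Fix the algorithm's coins and consider the run in which every answer is $\mu(q)$. Its queries and output do not depend on $s$. The actual run differs from it with probability at most $2ke^{-2\tau^2/n}$. Finally, counting the positions and values of the edits shows that at most $2^{n/2}$ inputs lie within $n/100$ edits of a fixed output. ∎

## 5 Query Construction

### 5.1 Ruler Patterns

Let $K\ge\log n$ be a power of two, and set
$$b=100\log K,\quad\theta=2^{-b}=K^{-100},\quad\ell=\theta^{-\log K},\quad p=\theta/\ell,\quad L=2K\theta\ell,\quad\eta=K^{-90}.$$
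We divide positions into consecutive *cells* of length $\ell$.

**Definition 5.1 (Ruler Pattern).** A *ruler pattern* $G$ of size $K$ has words $G_1,\dots,G_K\in\{0,1\}^b$ and gap bounds $g_t=\theta^{-v(t)}$, where $v(t)$ is the exponent of $2$ in $t$. A *marked* pattern $(z,G)$ also has a word $z\in\{0,1\}^h$ immediately before $G_1$, where $0\le h\le L$. The *start* of a placement is the position of $G_1$.

Since $v((K-1)!)=K-1-\log K$, each start has $p\theta^{-K}$ placements. The expected number of occurrences at a start is therefore $p$, or $p_h=2^{-h}p$ with the marker. This holds if either the input or the pattern is uniform. Unmarked spans have length at most $L$. A start $a$ is *interior* to $I$ if $[a-h,a+L)\subseteq I$.

**Lemma 5.2.** *Consider $m<K$ consecutive words of a ruler pattern. Once the positions of the one or two neighboring words are fixed, these words can be placed in at most $\theta^{1-m}$ ways.*

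*Proof.* Let the words have indices $a+1,\dots,a+m$. Choose $t^*\in[a,a+m]$ with $v(t^*)$ largest, where $v(0)=\infty$. If the range contains $0$ or $K$, this is the index chosen. The other $m$ gaps determine the positions. For $t\ne t^*$ we have $v(t)\le v(|t-t^*|)$, so these valuations sum to at most
$$v((t^*-a)!)+v((a+m-t^*)!)\le v(m!)\le m-1.\qquad∎$$

Let $d(\alpha,\beta)$ be the number of indices $t$ with $\alpha_t\ne\beta_t$. Apply Lemma 5.2 to each maximal run of such indices. There are at most $K^2$ possible runs, so for fixed $\alpha$,
$$\sum_{\beta:\,0<d(\alpha,\beta)<K}\theta^{d(\alpha,\beta)}\le(1+\theta)^{K^2}-1\le2K^2\theta.\tag{2}$$

**Lemma 5.3.** *Let $x,x'$ be independent uniform binary sequences. Take two order-preserving partial matchings between their positions. The events $x[a]=x'[a']$, for the distinct edges $(a,a')$ of the union, are independent and have probability $1/2$.*

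*Proof.* A cycle in the union would give a periodic point of a strictly increasing partial map that is not a fixed point. This is impossible, so the union is a forest. The XORs of uniform bits along the edges of a forest are independent and uniform. ∎

### 5.2 Features

For a start $a$, define the following functions of $G$:
$$\varphi_a(s)=\sum_{\alpha:\alpha_1=a}\prod_{t=1}^K\mathbf 1\big[s[\alpha_t,\alpha_t+b-1]=G_t\big],$$
$$\psi_a(s)=\sum_{\alpha:\alpha_1=a}\prod_{t=1}^K\Big(\mathbf 1\big[s[\alpha_t,\alpha_t+b-1]=G_t\big]-\theta\Big).$$
Multiplying by $\mathbf 1[s[a-h,a-1]=z]$ gives the marked versions $\varphi^z_a,\psi^z_a$. For a set $A$ of starts, a subscript $A$ denotes the sum over $A$. For an interval $I$ of the input, a subscript $I$ denotes the sum over its interior starts.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ over a uniform pattern, **with the input fixed**.

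**Lemma 5.4 (Linearization).** *Let $z,G,s$ be independent and uniform.*

1. *Fix at most $2K$ distinct bit masks $e$. Let $X$ be the total number of occurrences of the patterns $(z,G\oplus e)$ within three consecutive cells. Then $\mathbb EX(X-1)\le\eta\ell p_h$.*
2. *For every set $A$ of starts, $\operatorname{Var}\varphi_A^z\le2|A|p_h$ and $\mathbb E(\varphi^z_A-|A|p_h-\psi^z_A)^2\le\eta|A|p_h$.*
3. *If the interval $I$ is a union of cells, then $\mathbb E(\nu_I-\mathbb E_s\nu_I-\psi^z_I)^2=O(\eta|I|p_h)$.*

*Proof.* (1) Different masks cannot match at the same placement. By Lemma 5.3, placements $\alpha\ne\beta$ both match with probability at most $2^{-h}\theta^{K+d(\alpha,\beta)}$. For fixed $\alpha$, the placements with $d(\alpha,\beta)=K$ add at most $3\ell p=3\theta$ to the sum in (2). Hence
$$\mathbb EX(X-1)\le(2K)^2\cdot3\ell p_h\cdot(2K^2\theta+3\theta)\le\eta\ell p_h.$$

(2) Placements with $d(\alpha,\beta)=K$ match independently. Thus (2) gives $\operatorname{Var}\varphi^z_A\le|A|p_h(1+2K^2\theta)$. If $\alpha_t\ne\beta_t$, the centered factor for $\beta_t$ is independent of all other factors for $\alpha$ and $\beta$. Therefore
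$$\mathbb E\varphi_A^z\psi_A^z=\mathbb E(\psi_A^z)^2=|A|p_h(1-\theta)^K,\qquad\mathbb E\psi_A^z=0.$$
Expanding the square proves the claim.

(3) Apply (ES) to $\nu_I-\varphi^z_I$ for a fixed pattern, with the cells as variables. Obtain $Y_i$ by erasing all occurrences whose spans meet cell $i$. Let $X$ count occurrences within that cell and its neighbors. The change is at most $X$. If $X\le1$, an erased occurrence overlaps no other occurrence, so the change is zero unless its start is not interior to $I$. That exception has probability $O(Lp_h)$. Also $\mathbb E[X^2;X\ge2]\le2\mathbb EX(X-1)$. Parts 1 and 2 finish the proof. ∎

**Lemma 5.5 (Near-Orthogonality).** *Let $|A|\le\ell$, and let $x,x'$ be independent uniform sequences.*

1. *For every function $f$ of $G$, $\ \mathbb E_x\langle\psi_A(x),f\rangle^2\le K^{-49K}\|f\|^2$.*
2. *$\langle\varphi_A(x),\varphi_A(x')\rangle$ has mean $(|A|p)^2$ and variance at most $\eta\theta^4$.*
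3. *For every $G$, $\ \mathbb E_x\psi_A(x)^4\le K^{8K}$.*

*Proof.* There are at most $\theta^{1-K}$ placements starting in $A$. Let $e_t(\alpha,\beta)$ indicate that the $b$-character words of $x$ at $\alpha_t$ and of $x'$ at $\beta_t$ are equal. Averaging over $G$ gives
$$\langle\varphi_A(x),\varphi_A(x')\rangle=\theta^K\sum_{\alpha,\beta}\prod_te_t,\qquad\langle\psi_A(x),\psi_A(x')\rangle=\theta^K\sum_{\alpha,\beta}\prod_t(e_t-\theta).$$
Each pair $(\alpha,\beta)$ is an order-preserving matching of characters. Given this pair, call word $t$ of a second pair $(\alpha',\beta')$ *pinned* if it shares an edge with the first. A pinned word has at most $2bK$ possible values of $(\alpha'_t,\beta'_t)$. By Lemma 5.3, the indicator of an unpinned word is independent of all the other indicators.

(1) In the second moment of $\langle\psi_A(x),\psi_A(x')\rangle$, a term vanishes unless all words are pinned. Each remaining expectation is at most $\theta^K$ by Cauchy–Schwarz. So the second moment is at most $(2bK\theta)^K\le K^{-98K}$. It equals the squared Hilbert–Schmidt norm of $\mathbb E_x[\psi_A(x)\otimes\psi_A(x)]$, so that operator has norm at most $K^{-49K}$.

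(2) The mean is immediate. A covariance term vanishes unless some number $c\ge1$ of words are pinned, and it is then at most $\theta^{2K-c}$. For $c<K$, Lemma 5.2 bounds the number of such second pairs by $K^c(2bK)^c\theta^{-2(K-c-1)}$. The variance is therefore at most
$$\theta^4\sum_{c\ge1}(2bK^2\theta)^c+\theta^2(2bK\theta)^K\le\eta\theta^4.$$

(3) Bound the absolute value of each centered factor by its indicator plus $\theta$, and expand the fourth power. Fix up to three placements, condition on the characters they read, and sum over one further placement. A word meeting those characters has at most $6bK$ positions and contributes at most $2$. Every other word contributes $2\theta$ in expectation. Apply Lemma 5.2 to each run of words of the latter kind, or use $|A|p\le1$ if all words are of that kind. The sum is at most $2^K(1+6bK)^K\le K^{2K}$. Apply this bound four times. ∎

### 5.3 The Query Set

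We use two pattern sizes. Let $K_2$ be the least power of two that is at least $w^{20}$, with cell length $\ell_2$. Let $K_1=\ell_2^4$, with cell length $\ell_1=2^{O(\log^4w)}$. Put $J=K_2^2$. We may assume
$$n\ge\ell_1^{100},\qquad\tau\le\sqrt n/\ell_1^{10},\qquad J\ell_1\mid n.\tag{3}$$
The first two conditions hold with room to spare when $C$ is large. For the third, apply the construction to prefixes whose length is a multiple of $J\ell_1$. This changes every distance by at most $J\ell_1$, which is absorbed in the noise bound in (3) and in the final error.

Divide $[n]$ into $J$ equal *segments*.

**Counting queries.** Let $(z,G)$ be a marked pattern of size $K_1$, with $h=10\log\ell_1$. For each segment $(x,y]$ and each $0\le T\le n$, form the list of $x/2$ copies of the one-character pattern $0$, then $T$ copies of $(z,G)$, then $(n-y)/2$ copies of $0$.

**Switching queries.** Let $G$ be an unmarked pattern of size $K_2$. For each power of two $\lambda\le n$ and each $0\le T\le n$, let $q_{\lambda,T}$ be the query for the following list: $w^3\lambda^2$ copies of $G$, then $w^3\lambda^2$ copies of $\bar G$, all repeated $T$ times.

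Call $s,s'$ *close* if, in each of the two families, all but an $n^{-2}$ fraction of the patterns satisfy $|d_L(s,q)-d_L(s',q)|\le2\tau$ for all their queries $q$.

Sample $2n^3$ patterns from each family, and let $\mathcal Q$ contain their queries. A pair that is not close escapes detection with probability at most $e^{-2n}$. There are $4^n$ pairs, so we can fix $\mathcal Q$ such that every pair whose distances to $\mathcal Q$ agree within $2\tau$ is close.

## 6 Recovering Short Substrings

In this section $K=K_1$ and $h=10\log\ell$.

**Proposition 6.1.** *There is a set $\mathcal T_1$ of inputs, of measure $1-O(w^{-2})$, with the following property. For close $s,s'\in\mathcal T_1$, there is a map $\pi:[n]\to[n]$ with $|\pi(a)-a|\le n/J$ for every $a$, such that all but $O(n/\sqrt{K_1})$ positions satisfy*
$$\pi(a+1)=\pi(a)+1\quad\text{and}\quad s[a]=s'[\pi(a)].\tag{4}$$

*Proof.* Put $\Delta=\lceil\sqrt n\log n\rceil$. For a segment $I$, let $B_I$ count the marked occurrences starting within $2\Delta$ of an endpoint of $I$. Say that $g$ is *correlated with* $f$ if $|\langle g,f\rangle|>n^{-3}\|f\|$. Call a cell *repetitive* if the five cells centered on it contain the same word of length $h-1$ twice.

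**Typical inputs.** Put $m=(\ell/K)\lceil\log n\rceil$. Let $\mathcal T_1$ consist of the inputs satisfying the following conditions.

- **(A1)** Every prefix and suffix of length $t$ has $t/2\pm\Delta/10$ zeros.
- **(A2)** $\sum_I\big(\|\nu_I-\mathbb E_s\nu_I-\psi^z_I\|^2+\|B_I\|^2\big)\le w^3J\eta np_h$, where the sum is over segments.
- **(A3)** $\sum_a\|\varphi_a-p-\psi_a\|^2\le w^3\eta np$.
- **(A4)** If $|a-a'|\ge\ell$, then $\psi_{a'}(s)$ is not correlated with $\psi_a(s)$.
- **(A5)** At most a $1/\ell$ fraction of the cells are repetitive.
- **(A6)** For every $u\in\{0,1\}^{2\ell}$, at most $\ell/K$ cells contain a start $a'$ such that $\psi_{a'}(s)$ is correlated with one of $\psi_1(u),\dots,\psi_\ell(u)$.
- **(A7)** For any $\ell/K$ cells, at most $2hm$ distinct words of length $h-1$ appear twice with both appearances ending within distance two of these cells.

Condition (A1) follows from Hoeffding's inequality. Conditions (A2) and (A3) follow from Lemma 5.4 and Markov's inequality, using
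$$\mathbb E\|B_I\|^2=O(\Delta p_h+\Delta^2p_h^2)=O(\eta np_h).$$
By Lemma 5.5(1), the feature of a random window is correlated with a fixed $f$ with probability at most $n^6K^{-49K}$. This gives (A4). A cell is repetitive with probability at most $25\ell^22^{1-h}\le\ell^{-7}$, which gives (A5).

If (A6) fails, then $\ell/(2K)$ pairwise nonadjacent cells contain correlated starts. Features starting in nonadjacent cells are independent. So the failure probability is at most
$$2^{2\ell}\big(n\cdot\ell^2n^6K^{-49K}\big)^{\ell/(2K)}\le2^{-\ell}.$$

If (A7) fails, we can select $m$ disjoint words, each equal to a word ending earlier, with all endpoints in a set of at most $\ell^2$ positions. Reveal $s$ from left to right. For fixed endpoints, every character of the selected words is determined by earlier characters. The failure probability is thus at most $n^{\ell/K}\ell^{4m}2^{-(h-1)m}\le1/n$.

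**The feature sums are close.** Let $s,s'\in\mathcal T_1$ be close, and let $I=(x,y]$ be a segment. Fix a pattern whose answers agree within $2\tau$, and take $T=\nu_{(x+\Delta,y-\Delta]}(s)$. By (A1), the corresponding counting query has deficiency zero on $s$. Its deficiency on $s'$ is therefore at most $2\tau$. Lemma 2.3 and (A1) give
$$\nu_{(x-\Delta,y+\Delta]\cap[n]}(s')\ge T-2\tau.$$
Together with the same argument in the other direction, this yields
$$|\nu_I(s)-\nu_I(s')|\le2\tau+B_I(s)+B_I(s').$$
The exceptional patterns contribute at most $1$ to the squared norm. By (3), $\tau^2+1=O(\eta np_h)$. Hence (A2) gives
$$\sum_I\|\psi^z_I(s)-\psi^z_I(s')\|^2=O(w^3J\eta np_h).\tag{5}$$

**Most starts have a partner.** For starts $a,a'$ interior to the same segment, call $a'$ a *partner* of $a$ if
$$s[a-h,a-1]=s'[a'-h,a'-1]$$
and $\psi_{a'}(s')$ is correlated with $\psi_a(s)$. Let $U_I$ be the set of interior starts of $I$ that lie in nonrepetitive cells and have no partner. Put
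$$V=\sum_{a\in U_I}\psi_a^z(s),\qquad M_I=\sum_{a\in U_I}\|\psi_a(s)\|^2.$$

Two marked features have inner product zero if their preceding $h$ characters differ. Otherwise their inner product is $2^{-h}$ times the unmarked one. For $a\in U_I$, every other start of $s$ within distance $\ell$ has different preceding characters, and (A4) covers the remaining starts. Consequently $2^h\|V\|^2$, $2^h\langle V,\psi^z_I(s)\rangle$ and $2^h\langle V,\psi^z_I(s')\rangle$ equal $M_I$, $M_I$ and $0$, respectively, up to errors of at most $\sqrt{M_I}/n$. By Cauchy–Schwarz,
$$M_I=O\big(1+2^h\|\psi^z_I(s)-\psi^z_I(s')\|^2\big).$$
Thus (5) gives $\sum_IM_I=O(w^3J\eta np)$.

Since $\varphi_a$ is a nonnegative integer, $\|\varphi_a\|^2\ge\mathbb E_G\varphi_a=p$. By (A3), all but $O(w^3\eta n)$ starts have $\|\psi_a\|^2\ge p/4$. Including repetitive cells and noninterior starts, at most $n/K$ positions therefore lack a partner. Let $\pi(a)$ be a partner of $a$ if one exists, and put $\pi(a)=a$ otherwise.

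**Partners are usually consecutive.** Fix a nonrepetitive cell of $s$. By (A6) for $s'$, all partners of its positions lie in at most $\ell/K$ cells.

Suppose $a$ and $a+1$ lie in this cell and have partners. If $\pi(a+1)=\pi(a)+1$, then (4) holds, because the characters preceding $a+1$ and its partner agree. Otherwise $s[a-h+1,a-1]$ appears twice in $s'$, ending at $\pi(a)-1$ and at $\pi(a+1)-2$. Different $a$ give different words, since the cell is nonrepetitive. By (A7), there are at most $2hm$ such $a$ in the cell.

Summing over cells, (4) fails at $O(nh\log n/K)=O(n/\sqrt K)$ positions. ∎

## 7 Recovering Proximity at Every Scale

From now on $K=K_2$, $h=0$, and $N=n/\ell$ is the number of cells. For a power of two $\lambda$, put
$$r=\lambda^2/\theta,\qquad H=w^2r.$$
Call $\lambda$ *admissible* if $\lambda\ge K$ and $H\le N/K$. All scales below are admissible.

**Proposition 7.1.** *There is a set $\mathcal T_2$ of inputs, of measure $1-O(w^{-2})$, with the following property. Let $s,s'\in\mathcal T_2$ be close. Suppose that, for each $i$ in some set of cells, cell $i$ of $s$ appears in $s'$ at position $\ell y_i$, where $y_i$ need not be an integer. Then for every admissible $\lambda$, at most $O(w^{10}Nr/K)$ pairs of these cells satisfy*
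$$|i-j|\le r/64\quad\text{and}\quad|y_i-y_j|>2H.$$

We first analyze an ideal chain with independent sites. We then show that the switching queries approximate it.

### 7.1 The Ideal Chain

Let $\xi_1,\dots,\xi_N\in\{0,\pm1\}$ be independent and symmetric, with $\Pr[\xi_i\ne0]=\rho\in[\theta,2\theta]$. Let $m_0,m_1$ be independent and uniform in $\{-\lambda,\dots,\lambda\}$. Write $\operatorname{sw}(\sigma)$ for the number of sign changes in $\sigma$, and define
$$R(\xi;m_0,m_1)=\max_{\sigma\in\{\pm1\}^N}\Big(\sum_i\mathbf 1[\sigma_i=\xi_i]-\lambda\operatorname{sw}(\sigma)+\frac{m_0\sigma_1+m_1\sigma_N}{2}\Big).$$
Let $R(\xi)$ be the average over $m_0,m_1$.

Let $V_i(\pm)$ be the best total of the terms to the left of site $i$, given $\sigma_i=\pm1$. This includes the term with $m_0$ and a possible switch into site $i$. Put $\mu_i=V_i(+)-V_i(-)$. Dynamic programming gives
$$\mu_1=m_0,\qquad\mu_{i+1}=\max\{-\lambda,\min\{\lambda,\mu_i+\xi_i\}\}.\tag{6}$$
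At this step, $V_i(+)+V_i(-)$ increases by $|\xi_i|+|\mu_i+\xi_i-\mu_{i+1}|$. The transition matrix in (6) is symmetric, even conditional on $|\xi_i|$, so every $\mu_i$ is uniform.

Define $\mu'_i$ in the same way from the right, and put $d_i=\mu_i+\mu_i'$. Changing $\xi_i$ from $0$ to $\pm1$ increases $R(\xi;m_0,m_1)$ by $\mathbf 1[\pm d_i\ge0]$. Since $\mu_i$ is uniform and independent of $\mu_i'$,
$$\Pr[|d_i|\le t]\le\frac{2t+1}{2\lambda+1}.\tag{7}$$

Call a run of sites a *reset* if its sum has absolute value at least $2\lambda$. Along a reset, the solutions of (6) started at $-\lambda$ and $\lambda$ meet. By monotonicity, the value after a reset does not depend on the value before it. By the Berry–Esseen theorem, $100r$ sites have sum at least $4\lambda$ with probability at least $1/4$.

**Lemma 7.2.** *The Hoeffding components of $R(\xi)$ satisfy the following.*

1. *The components with $|S|>K/w$ or $\max S-\min S>H$ have total second moment $O(w\theta N/K)$.*
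2. *$R_{\{i,j\}}=\kappa_{ij}\xi_i\xi_j$, where $\kappa_{ij}=\Omega(1/\lambda)$ if $0<|i-j|\le r/64$.*

*Proof.* (1) Setting $\xi_i=0$ in (ES) gives $\sum_S|S|\,\mathbb ER_S^2\le\rho N$. This handles large sets. If $j-i>H$, there is a reset strictly between $i$ and $j$, except with probability $e^{-\Omega(w^2)}=n^{-\omega(1)}$. Given such a reset, $R$ is the sum of a function not involving $\xi_i$ and a function not involving $\xi_j$. Since $|R|\le2n$, the components containing both $i$ and $j$ have total second moment $n^{-\omega(1)}$. Sum over $i,j$.

(2) Let $i<j$. We can write $R(\xi;m_0,m_1)$ as a function of $(m_0,\xi_{\le i})$ plus a function of $(\mu_{i+1},\xi_{>i},m_1)$. Conditional on $|\xi_i|$, the variable $\mu_{i+1}$ is uniform. So $R$ is orthogonal to $(|\xi_i|-\rho)f(\xi_j)$ for every mean-zero $f$. The same holds with $i,j$ exchanged. Hence $R_{\{i,j\}}=\kappa_{ij}\xi_i\xi_j$, where
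$$\kappa_{ij}=\tfrac14\mathbb E\,\Xi,\qquad\Xi=R^{++}+R^{--}-R^{+-}-R^{-+}.$$
The superscripts give the values of $\xi_i,\xi_j$, with all other variables fixed.

We always have $\Xi\ge0$. Indeed, take optimizers for $R^{+-}$ and $R^{-+}$, and use their coordinatewise maximum in $R^{++}$ and their minimum in $R^{--}$. The total number of switches does not increase, and the total reward does not decrease.

Now suppose $j-i\le r/64$. Consider the event that

- $|\mu_i|\le\lambda/4$;
- all partial sums of $\xi_{i+1},\dots,\xi_{j-1}$ have absolute value at most $\lambda/4$;
- $\mu'_j=-\mu_i-\sum_{i<k<j}\xi_k$.

By independence and Kolmogorov's maximal inequality, it has probability at least $\frac15\cdot\frac12\cdot\frac1{2\lambda+1}$. On this event, (6) is never truncated between $i$ and $j$. Thus $R$ equals a constant plus $|\xi_i+\xi_j|/2$ for $\xi_i,\xi_j=\pm1$, and $\Xi=2$. ∎

### 7.2 Simulating the Chain by Queries

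For a cell with content $u$, let $\varphi^+(u),\psi^+(u)$ be its features summed over interior starts. Put $\varphi^-(u)=\varphi^+(\bar u)$ and $\psi^-(u)=\psi^+(\bar u)$. These are the features for $\bar G$. Both $\varphi^\pm$ have mean $\theta_0=\theta(1-O(K\theta))$.

Let $G^{(t)}$ be $G$ with the first bit of $G_t$ flipped. Let $X$ count the occurrences of $G,\bar G,G^{(1)},\dots,G^{(K)}$ within a cell and its two neighbors. Call $G$ *good* if
$$\mathbb E_sX(X-1)+\mathbb E_u(\varphi^+-\theta_0-\psi^+)^2\le K^{-60}\theta.$$
By Lemma 5.4, all but a $2K^{-30}$ fraction of the patterns are good. In this subsection, $G$ is a fixed good pattern and $s$ is uniform.

Define $\xi(u)=+1$ if $\varphi^+(u)>0=\varphi^-(u)$, and $\xi(u)=-1$ in the opposite case. Otherwise put $\xi(u)=0$. Applying $\xi$ to the cells gives independent symmetric variables $\xi_i$. The indicators $\mathbf 1[\xi=\pm1]$ differ from $\varphi^\pm$ only when $X\ge2$. Hence $\rho\in[\theta,2\theta]$, and
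$$\mathbb E\big(\mathbf 1[\xi=\pm1]-\varphi^\pm\big)^2+\mathbb E\big(\mathbf 1[\xi=\pm1]-\rho/2-\psi^\pm\big)^2=O(K^{-60}\theta).\tag{8}$$

Call a cell *tame* in either of two cases: no occurrence of $G$ or $\bar G$ meets it; or exactly one lies within the three cells centered on it, and its start is interior to the middle cell. An occurrence with a noninterior start meets the cell with probability $O(Lp)$. Therefore
$$\mathbb E\big[(X+1)^2;\ \text{the cell is not tame}\big]=O(K^{-60}\theta).\tag{9}$$

Let $\nu^+_I,\nu^-_I$ be the counts for $G,\bar G$, and put $Y(I)=\nu^+_I-\nu^-_I$. For an interval $I$ of $x$ whole cells, let $U(I)=Y(I)-\sum_{i\in I}\xi_i$, where the sum is over its cells. Complementing $s$ shows that $\mathbb EU(I)=0$. If cell $i$ is tame, erasing the occurrences that meet it and setting $\xi_i=0$ leaves $U(I)$ unchanged. So (ES) and (9) give
$$\mathbb EU(I)^2=O(K^{-60}\theta x).\tag{10}$$

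**Lemma 7.3 (Regularity).** *With probability $1-n^{-\omega(1)}$, the following hold.*

- **(R1)** *For some $\beta=\beta(G)\le4\theta$, every interval $I$ of length $x\ell$ satisfies $|\nu^\pm_I-\beta x|\le w\sqrt{\theta x}+w^2$. In particular, $|Y(I)|\le2w\sqrt{\theta x}+2w^2$.*
- **(R2)** *Any $H$ consecutive cells contain a reset with $Y\ge3\lambda$ and a reset with $Y\le-3\lambda$.*
- **(R3)** *Among any $x\ge r/(5w^2)$ consecutive cells, at least $K\theta x/10$ contain a placement of $G$ with exactly one mismatch. The same holds for $\bar G$.*

*Proof.* The count $\nu^+_I$ is attained by repeatedly choosing the earliest-ending occurrence. It is therefore a renewal count. Its waiting time $\zeta$ satisfies
$$\Pr[\zeta>k\ell]\le(1-\theta/2)^k,\qquad\Pr[\zeta\le t]\le pt.$$
Thus $\zeta$ is subexponential at scale $O(1/p)$ and has mean at least $1/(4p)$. Bernstein's inequality gives (R1) with $\beta=\ell/\mathbb E\zeta$, with failure probability $e^{-\Omega(w^2)}$ per interval. The count $\nu^-_I$ has the same law.

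By (10), a run of $100r$ cells has $\sum\xi_i\ge4\lambda$ and $|U|\le\lambda$ with probability at least $1/5$. The same holds for the opposite sign. Disjoint runs are independent, which gives (R2).

A cell contains an occurrence of some $G^{(t)}$ with probability at least $K\theta_0-\mathbb EX(X-1)\ge K\theta/2$. The Chernoff bound gives (R3). In each case we take a union bound over intervals. ∎

For $\sigma:[n]\to\{\pm1\}$, call its maximal constant intervals *domains*. Define
$$F(s)=\max_\sigma\Big(\sum_{\text{domains }I}\nu_I^{\sigma(I)}-\lambda\operatorname{sw}(\sigma)\Big),$$
$$\widehat F(s)=\max_{0\le T\le n}\Big(2T(w^3\lambda^2-\lambda)-\operatorname{def}(s,q_{\lambda,T})\Big).$$
The quantity $\widehat F$ is computed from the answers. It changes by at most $2\tau$ if each answer does.

**Lemma 7.4 (Simulation).** $\ \mathbb E_s(F-\widehat F)^2=O(w^4\lambda^2)=O(w^2\theta N/K)$.

*Proof.* Lemma 2.3(1) and the choice $T=0$ give $0\le\widehat F\le F\le n$. So we may assume (R1)–(R3). Take an optimal $\sigma$.

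No domain is longer than $2H$ cells. Otherwise (R2) gives a subinterval whose sign can be reversed for a gain of at least $3\lambda-2-2\lambda>0$, using (1). Every domain $I$ other than the first and last has $|Y(I)|\ge2\lambda$, since reversing it saves two switches. By (R1), it contains at least $r/(5w^2)$ whole cells.

Among these inner domains, extend the first positive one to the left end and the last negative one to the right end. This reverses at most two domains and, by (R1), loses $O(w^2\lambda)$. We obtain $2T$ alternating domains, beginning with a positive one. Each has length between $r/(5w^2)$ and $6H$ cells.

Put $c=w^3\lambda^2$. In each domain, choose a largest family of disjoint occurrences of its pattern. By (R1), their number $\nu$ is at most $c$, so they meet at most $2c$ cells. By (R3), at least $K\lambda^2/(50w^2)\ge3c$ cells of the domain contain a placement with one mismatch. We can therefore place all $c$ copies of the pattern disjointly, with $c-\nu$ mismatches. Lemma 2.3(2) now gives $\widehat F\ge F-O(w^2\lambda)$. ∎

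**Lemma 7.5 (Stability).** $\ \operatorname{Var}_s\big(F-R(\xi)\big)=O(w^6\theta N/K)$.

*Proof.* By convexity, it suffices to apply (ES) to $F-R(\xi;m_0,m_1)$ and average over $m_0,m_1$. For cell $i$, erase the occurrences that meet it and set $\xi_i=0$. By (9), cells that are not tame contribute $O(K^{-60}\theta N)$. A cell meeting no occurrence contributes zero.

It remains to consider a tame cell with one occurrence. After the erasure, let $F_i^\pm$ be the optimum subject to $\sigma=\pm1$ throughout cell $i$, and put $d_i^*=F_i^+-F_i^-$. After the erasure, any $\sigma$ can be made constant on the cell without loss, with any sign that it already takes there. Restoring the occurrence therefore increases $F$ by $\mathbf 1[\xi_id_i^*\ge0]$. It increases $R$ by $\mathbf 1[\xi_id_i\ge0]$.

Neither $d_i$ nor $d_i^*$ depends on cell $i$. So the contribution to (ES) is at most $\rho\Pr[\operatorname{sign}d_i\ne\operatorname{sign}d^*_i]$. Cells within $H$ of an end contribute $O(\theta H)=O(\theta N/K)$ in total. For every other cell, we show that this probability is $O(w^6/K)$.

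Consider the window of cells $i-H,\dots,i+H$, and put $\gamma=\lambda/K+w^2$. Every run of cells in the window is a union of at most $2\log n$ dyadic runs. By (1), $U$ is additive up to an error of one per junction. By (10), the second moments of $U$ over all dyadic runs in the window sum to $O(w^3K^{-60}\lambda^2)$. Hence, except with probability $O(1/K)$, every run in the window has $|U|\le\gamma$. Assume this, along with (R1) and (R2).

Fix signs $\sigma_L,\sigma_R$ immediately outside the window and a sign $\sigma_0$ on cell $i$. Let $W^*(\sigma_L,\sigma_0,\sigma_R)$ be the optimum within the window for the occurrence counts after erasure. Let $W(\sigma_L,\sigma_0,\sigma_R)$ be the optimum for the ideal chain. Both charge for switches at the window's ends. By (1) and (R1), an assignment with $k$ switches has respective values
$$C^*+\tfrac12\sum_I\sigma(I)Y(I)-\lambda k+O(k+w^2),\qquad C'+\tfrac12\sum_I\sigma(I)\sum_{j\in I}\xi_j-\lambda k+O(1).\tag{11}$$
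Here $I$ ranges over the domains in the window, and $C^*,C'$ do not depend on the assignment. By (R1) and Cauchy–Schwarz, both sums in (11) are
$$O\big(w^2\lambda\sqrt{k+1}+(k+1)\gamma\big).$$
Comparison with a constant assignment shows that optimizers in both models have $k=O(w^4)$.

Moving switches to cell boundaries does not increase their number, and it changes each $Y(I)$ by $O(w^2)$. Thus (11) gives
$$W^*=W+C^*-C'+O(w^4\gamma)$$
for every choice of the three signs. By (R2), there is a reset on each side of $i$, so
$$W(\sigma_L,+,\sigma_R)-W(\sigma_L,-,\sigma_R)=d_i\quad\text{for all }\sigma_L,\sigma_R.$$
By (1), up to $O(1)$, the value $F_i^{\sigma_0}$ is the maximum over $\sigma_L,\sigma_R$ of $W^*$ plus terms not depending on $\sigma_0$. Therefore
$$|d_i^*-d_i|=O(w^4\gamma)=O(w^6\lambda/K).$$
The signs can differ only if $|d_i|$ is this small. Inequality (7) completes the proof. ∎

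### 7.3 Extracting the Pair Interactions

*Proof of Proposition 7.1.* In this proof, inner products include the indicator that $G$ is good. Put $\chi=\psi^+-\psi^-$, and write $\chi_i$ for its value on cell $i$.

**A polynomial approximation.** For a good $G$, let $\Lambda$ be the linear map from mean-zero functions of $\xi(u)$ to mean-zero functions of $u$ defined by
$$\Lambda\big(\mathbf 1[\xi=\pm1]-\rho/2\big)=\psi^\pm.$$
In particular, $\Lambda\xi=\chi$. The Gram matrix of the two centered indicators has eigenvalues $\Theta(\theta)$. By (8), $\Lambda$ differs from the inclusion map by $O(K^{-30})$ in operator norm. Its $k$-th tensor power therefore differs from the inclusion map by $O(K^{-29})$ for $k\le K$.

Define
$$\Psi(s)=\sum_S\Lambda^{\otimes S}R_S,$$
where the sum is over nonempty $S$ with $|S|\le K/w$ and $\max S-\min S\le H$. There are at most $n^{K/w}\le2^K$ such sets. The errors $\Lambda^{\otimes S}R_S-R_S$ are mutually orthogonal as functions of $s$. Hence Lemmas 7.2(1), 7.4 and 7.5 give
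$$\mathbb E_s\big\|\widehat F-\mathbb E_s\widehat F-\Psi\big\|^2=O(w^6\theta N/K).\tag{12}$$
For $0<|i-j|\le H$, the term of $\Psi$ indexed by $\{i,j\}$ is $\kappa_{ij}\chi_i\chi_j$. The coefficient may depend on $G$, but the lower bound in Lemma 7.2(2) holds for every good $G$.

**Typical inputs.** Let $\mathcal T_2$ consist of the inputs that satisfy the following for every admissible $\lambda$.

- **(B1)** $\|\widehat F-\mathbb E_s\widehat F-\Psi\|^2\le w^{10}\theta N/K$.
- **(B2)** $|\langle\chi_i\chi_j,\chi_k\chi_l\rangle|\le n^{-5}$ for distinct two-element sets $\{i,j\},\{k,l\}$.
- **(B3)** $|\langle\Psi-\kappa_{ij}\chi_i\chi_j,\chi_i\chi_j\rangle|\le n^{-5}$ for $0<|i-j|\le H$.
- **(B4)** $|\langle\Psi,\chi(u)\chi(u')\rangle|\le n^{-5}$ for all substrings $u,u'$ of length $\ell$ whose starts are more than $2H\ell$ apart.
- **(B5)** At most $Nr/K$ pairs with $0<|i-j|\le r$ have $\|\chi_i\chi_j\|^2<\theta^2/8$.

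There are at most $\log n\le w$ scales. So (B1) holds with probability $1-O(w^{-3})$, by (12).

For (B2)–(B4), expand $\Psi$ over $S$. In each resulting product, some window of length $\ell$ enters linearly through $\psi^\pm$ and is disjoint from the windows of all other factors:

- in (B2), a cell of $\{i,j\}\triangle\{k,l\}$;
- in (B3), a cell of $S\triangle\{i,j\}$;
- in (B4), one of $u,u'$, because the cells of $S$ cannot meet both.

Expand $\Lambda^{\otimes S}R_S$ in the basis $\psi^\pm$ on that window, if it belongs to $S$, and on the at most two cells where factors overlap. This gives $O(1)$ terms. Their coefficients are functions of the other cells, with second moment $O(n^2\theta^{-3})$. By Lemma 5.5(3) and Cauchy–Schwarz, the remaining factors have second moment $O(K^{16K})$.

Each term thus has the form $\langle\psi^\pm(x),f\rangle$, where $f$ is independent of the window $x$ and $\mathbb E\|f\|^2\le K^{17K}$. By Lemma 5.5(1), its second moment is at most $K^{-32K}$. After summing over $S$, the second moment is at most $K^{-30K}=n^{-\omega(1)}$. Markov's inequality and a union bound prove (B2)–(B4).

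For (B5), inequality (8) gives $\mathbb E_u|\chi^2-\varphi^+-\varphi^-|=O(K^{-30}\theta)$ for good $G$. Distinct cells are independent, and the other patterns have measure $O(K^{-30})$. Therefore
$$\mathbb E_s\Big|\,\|\chi_i\chi_j\|^2-\mathbb E_G\big[(\varphi^+_i+\varphi^-_i)(\varphi^+_j+\varphi^-_j)\big]\Big|=O(K^{-30}\theta^2),$$
where $\mathbb E_G$ is over all patterns. By Lemma 5.5(2), $\mathbb E_G[\varphi^+_i\varphi^+_j]\ge\theta^2/4$ except with probability $O(\eta)$. So a given pair has $\|\chi_i\chi_j\|^2<\theta^2/8$ with probability $O(K^{-30})$. Markov's inequality gives (B5).

**Counting separated pairs.** Let $s,s'\in\mathcal T_2$ be close. Then $\|\widehat F(s)-\widehat F(s')\|^2\le4\tau^2+1$. By (3) and (B1),
$$\|\Psi(s)-\Psi(s')\|^2=O(w^{10}\theta N/K).\tag{13}$$

Let $\mathcal B$ be the set of pairs in the statement that also satisfy $\|\chi_i\chi_j\|^2\ge\theta^2/8$, with features computed from $s$. By (B5), it suffices to bound $|\mathcal B|$, and we may assume it is nonzero. Put
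$$V=\sum_{\{i,j\}\in\mathcal B}\chi_i\chi_j,\qquad M=\sum_{\{i,j\}\in\mathcal B}\|\chi_i\chi_j\|^2.$$
Condition (B2) gives $\|V\|^2\le2M$. Condition (B3) and Lemma 7.2(2) give
$$\langle\Psi(s),V\rangle\ge\Omega(M/\lambda)-n^{-3}.$$
The two cells of each pair appear in $s'$ more than $2H\ell$ apart. So (B4) for $s'$ gives $|\langle\Psi(s'),V\rangle|\le n^{-3}$.

By Cauchy–Schwarz and (13), $M=O(\lambda^2w^{10}\theta N/K)$. Finally,
$$|\mathcal B|\le8M/\theta^2=O(w^{10}Nr/K).\qquad∎$$

## 8 From Proximity to Edit Distance

The last step is deterministic. A map that is usually a local translation, and rarely stretches distances by much, is nearly monotone.

**Lemma 8.1.** *Let $y_1,\dots,y_N\in\mathbb R$, let $\Gamma\ge1$, and let $Z\subseteq[N]$ have size at most $\delta N$. Suppose that*

- *$y_{i+1}=y_i+1$ for all $i<N$ outside $Z$;*
- *for every power of two $d\le2N$, at most $\delta Nd$ pairs outside $Z$ satisfy $|i-j|\le d$ and $|y_i-y_j|>\Gamma d$.*

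*Then there is a set $A\subseteq[N]\setminus Z$ of size $N-O(\Gamma\delta N\log N)$ such that $y_j\ge y_i+1$ for all $i<j$ in $A$.*

*Proof.* Discard $Z$. Also discard $i$ if, for some power of two $d\le2N$, more than $d/10$ indices $j$ within distance $d$ lie in $Z$ or satisfy $|y_i-y_j|>\Gamma d$. Double counting at each scale shows that $O(\delta N\log N)$ indices are discarded.

Let $i<j$ survive, and choose $d$ with $j-i\le d<2(j-i)$. The interval $[i,j]$ has more than $d/2$ indices. So some index $k$ in it has $y_k$ within $\Gamma d$ of both $y_i$ and $y_j$. Hence $|y_i-y_j|\le4\Gamma(j-i)$.

Scan the survivors in order. Put $i$ in $A$ if $y_i$ exceeds every earlier surviving value by at least one. Let $D$ be the ceiling of the running maximum minus the current value. Crossing $k\ge1$ discarded indices increases $D$ by $O(\Gamma k)$. A step between adjacent survivors increases $y$ by one, so it either puts the new index in $A$ or decreases $D$ by one. Since $D\ge0$, only $O(\Gamma\delta N\log N)$ survivors are omitted. ∎

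*Proof of Theorem 1.1.* Take $\mathcal Q$ from Section 5.3 and let $\mathcal T=\mathcal T_1\cap\mathcal T_2$. This set has measure at least $1-1/w$. Suppose the distances from $s,s'\in\mathcal T$ to $\mathcal Q$ agree within $2\tau$. Then $s,s'$ are close.

Take $\pi$ from Proposition 6.1. We use cells of length $\ell=\ell_2$. Let $Z$ be the set of cells containing a position where (4) fails. Since $K_1=\ell^4$, we have $|Z|=O(N/\ell)$. Put
$$y_i=\pi((i-1)\ell+1)/\ell.$$
Each cell $i\notin Z$ appears in $s'$ at position $\ell y_i$, and satisfies $y_{i+1}=y_i+1$.

We verify the second hypothesis of Lemma 8.1 with $\Gamma=512w^2$ and $\delta=O(w^{10}/K)$.

*Case 1: $d\le K^2/\theta$.* A violating pair has a cell of $Z$ between its members. The number of such pairs is $O(d^2N/\ell)=O(Nd/K)$.

*Case 2: $d\ge N/K^2$.* Since $|\pi(a)-a|\le n/J$ and $J=K^2$, every pair with $|i-j|\le d$ has $|y_i-y_j|\le3d$. There are no violations.

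*Case 3: $K^2/\theta<d<N/K^2$.* Choose a power of two $\lambda$ with $d\le r/64<4d$. It is admissible, and $2H\le\Gamma d$. Proposition 7.1 bounds the number of violations by $O(w^{10}Nd/K)$.

Lemma 8.1 gives a set $A$ containing all but an $O(w^{13}/K)=O(w^{-7})$ fraction of the cells. These cells appear disjointly and in the same order in $s'$, so they form a common subsequence. Thus
$$d_L(s,s')\le2\ell(N-|A|)=O(n/w^7)\le n/w.\qquad∎$$

## 9 Related Work

**Recovery from distance oracles.** The closest works are [HLWZZ23, HLWZZ26], which treat exact oracles for edit distance and other non-decomposable distances. Ruth and Lladser [RL23] study exact non-adaptive recovery as the metric dimension of Levenshtein graphs. Goodrich [Goo09] gives adaptive attacks on genomic data from exact alignment scores. Fernández, Woodruff and Yasuda [FWY19] rule out efficient recovery from $\ell_p$ distances with multiplicative noise. Our proof of Theorem 1.3 is their argument applied to edit distance.

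**Reconstruction attacks.** The theorem of [DN03] was strengthened in [DMT07, DY08]. Kasiviswanathan, Rudelson and Smith [KRS13] attack several nonlinear statistics by transforming them into linear measurements. Our use of almost orthogonal test vectors follows the least-squares viewpoint of [DY08, KRS13]. In our setting the windows have no known positions, so their order must be recovered as well.

**Other ingredients.** Gapped probes were used for sequencing by hybridization by Preparata, Frieze and Upfal [PFU99]. Their gaps have fixed lengths, whereas our queries impose only upper bounds. Transfer recursions such as (6) are classical for disordered Ising chains [DVP78]. The domain structure of the random-field chain is described by the extrema of Neveu and Pitman [NP89]; see [CGH24]. Charikar and Krauthgamer [CK06] control edit distance on nonrepetitive sequences through pairwise positions. The common-neighbor argument in Lemma 8.1 is in the spirit of sortedness testing [EKKRV00].

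## 10 Open Problems

First, is the threshold $n^{1/2-o(1)}$ attainable for every input? Our proof uses the randomness of the input both to separate features and to obtain an independent chain.

Second, our decoder searches exhaustively. Is there a polynomial-time decoder with the same noise tolerance? Can the queries be binary and of length $O(n)$?

Lastly, for Hamming distance, noise $\tau$ permits recovery with $O(\tau^2)$ errors. For $\tau=n^{1/2-\varepsilon}$ with fixed $\varepsilon>0$, Theorem 1.1 gives $n\cdot2^{-\Omega((\varepsilon\log n)^{1/4})}$ edits. It remains open whether $\tau^2n^{o(1)}$ edits can be achieved.
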